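# Learning ReLU Networks with Arbitrary Biases from Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a ReLU network with $k$ hidden units from exactly labeled Gaussian inputs in dimension $d$. Known algorithms that allow arbitrary weights and are polynomial in $d$ and $1/\epsilon$ require all biases to be zero. Methods that allow biases have guarantees that depend on the conditioning of the network. We remove both restrictions. For every fixed $k$, we learn any $L$-Lipschitz network, of any depth and with any biases, to error $\epsilon$ from $d\,(L/\epsilon)^{O_k(1)}$ samples in time $\tilde O(d^2)(L/\epsilon)^{O_k(1)}$. The algorithm finds the relevant directions one at a time from second moments of the input on slices of the label. With biases, the contributions of different linear pieces to these moments can nearly cancel. We bound this cancellation by a polynomial identity that combines derivatives of several orders in the label. We also show that the exponent must grow with $k$: statistical query algorithms need complexity $\min(d,L/\epsilon)^{\Omega(k)}$, already for one hidden layer.

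## 1. Introduction

Learning ReLU networks under Gaussian inputs is a standard test case in computational learning theory. A network with few units depends on few directions of its input, and the main task is to find them. Without biases the network is positively homogeneous, and existing algorithms rely on this property. With biases, a network can be bounded, or can vanish outside a few thin slabs, so large labels need not point to the relevant directions. This paper shows that second moments still reveal these directions, with a signal that is polynomial in the target accuracy.

A *network of size $k$* on $\mathbb R^d$ is a function $f=\gamma_0+\sum_{j=1}^k\gamma_jz_j$, where

$$
z_j(x)=\max\Big\{0,\ w_j\cdot x+\sum_{i<j}\nu_{ji}z_i(x)+b_j\Big\},\qquad (j=1,\dots,k). \tag{1}
$$

This covers every feedforward architecture with $k$ hidden units. The weights and the biases $b_j$ are arbitrary. We write $\mathcal N_{k,d}$ for the set of such networks that are $1$-Lipschitz. A Lipschitz bound $L$ is handled by rescaling, which replaces $\epsilon$ by $\epsilon/L$.

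The learner receives independent copies of $(X,Y)$, where $X\sim N(0,I_d)$ and $Y=f(X)$. It must return a function $\hat f$ with $E(\hat f(X)-f(X))^2\le\epsilon^2$.

### 1.1 Related Work

For networks without biases, Chen, Klivans and Meka (2021) give an algorithm for any depth, called filtered PCA. It takes time $\tilde O(d^2)\exp(\mathrm{poly}(k,1/\epsilon))$. Diakonikolas et al. (2025) obtain a bound of the same type for all positively homogeneous Lipschitz functions of few directions.

A polynomial dependence on $1/\epsilon$ is known for one hidden layer, again without biases. It was first obtained by Chen et al. (2023) and improved by Chen and Narayanan (2024) and by Diakonikolas and Kane (2024), whose running time is $(dk/\epsilon)^{O(k)}$. For positive output weights, fully polynomial algorithms were recently found by Diakonikolas et al. (2026) and Zheng (2026).

Less is known when biases are present. Awasthi, Tang and Vijayaraghavan (2021) learn one hidden layer with biases under non-degeneracy conditions on the weights. The work closest to ours is that of Damian, Lee and Bruna (2025). They show that for a fixed piecewise linear link function, including a deep ReLU network with biases, the relevant subspace can be recovered from $O(d)$ samples. Their constant depends on the link, through the size of its conditional moments. Our main technical result bounds such moments from below, uniformly over all networks and polynomially in $\epsilon$.

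On the side of lower bounds, Diakonikolas et al. (2020) prove a bound of $d^{\Omega(k)}$ for correlational queries. Chen et al. (2022) treat general statistical queries, for networks with two hidden layers whose size grows with $d$. Damian et al. (2024) construct smooth single-index models that are hard for general statistical queries.

### 1.2 Contribution

We prove that $\mathcal N_{k,d}$ can be learned from $d\,\epsilon^{-C_k}$ samples in time $\tilde O(d^2)\,\epsilon^{-C_k}$, where $C_k$ depends only on $k$ (Theorem 9). There is no assumption on separation, rank, signs or the size of the biases. To our knowledge, no algorithm polynomial in $d$ and $1/\epsilon$ was known for this class, even for one hidden layer.

We also prove that statistical query algorithms need complexity $\min(d,1/\epsilon)^{\Omega(k)}$ (Theorem 11). For such algorithms, a fixed power of $d$ therefore forces an exponent of $1/\epsilon$ that is at least linear in $k$.

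The design of the algorithm is not new. Slicing by the label goes back to Li (1991) and Cook and Weisberg (1991). Conditioning on the directions already found is used by Chen, Klivans and Meka (2021), Diakonikolas et al. (2025) and Damian, Lee and Bruna (2025). The new ingredient is the moment bound in Theorem 6.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, the operator norm of a matrix is $\|\cdot\|$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. The standard normal density is $\varphi$, and $h_j$ is the orthonormal Hermite polynomial of degree $j$. For a width $\Delta\in(0,1)$, the *ramp* at $t$ is

$$
T_t(y)=\min\{\max\{y-t,0\},\Delta\}.
$$

Unless called absolute, constants depend on $k$ and on nothing else. A parameter is *small* if it lies below a positive threshold depending only on $k$.

## 2. Preliminaries

This section describes the linear pieces of a network and collects the Gaussian identities that we need.

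### 2.1 Cells of a Network

A network $f$ depends only on the projection of its input onto $W=\mathrm{span}(w_1,\dots,w_k)$. Its restriction to an affine subspace, written in orthonormal coordinates, is again a network of size $k$, with no larger Lipschitz constant.

Fix $A\subseteq[k]$. In (1), replace the maximum by its second argument for $j\in A$ and by zero for $j\notin A$. Every second argument then becomes an affine function of $x$. By induction on $j$, the set of units with $z_j(x)>0$ equals $A$ exactly when these $k$ affine functions have the corresponding signs.

Hence the input space is partitioned into at most $2^k$ convex *cells*, and the network is affine on each. We discard cells of measure zero. Up to a null set, each remaining cell has the form

$$
F=\{x:\ n_j\cdot x\le\beta_j\ \text{ for all } j\in[k]\}, \tag{2}
$$

where a constraint with $n_j=0$ is written as $0\le1$. For a $1$-Lipschitz network, the gradient on such a cell has norm at most $1$.

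### 2.2 Gaussian Identities and Orthant Probabilities

Let $X$ be standard Gaussian and let $H$ be Lipschitz. Integration by parts and the Poincaré inequality give

$$
E\big[H(X)(XX^\top-I)\big]=E\big[\nabla H(X)X^\top\big],\qquad \operatorname{Var}H(X)\le E|\nabla H(X)|^2. \tag{3}
$$

An *orthant function of order $n$* is a function

$$
G(y)=P\big(\xi_j\le\ell_j(y)\text{ for all }j\in[n]\big),
$$

where the $\ell_j$ are affine and $\xi$ is a centered Gaussian vector with nonsingular covariance. For $n=0$ we set $G=1$. After rescaling, each $\xi_j$ has variance $1$, and the chain rule gives

$$
G'=\sum_{j=1}^n\ell_j'\,\varphi(\ell_j)\,G_j. \tag{4}
$$

Here $G_j(y)$ is the conditional probability of the other constraints given $\xi_j=\ell_j(y)$. Conditioning shifts the mean by an affine function of $y$ and leaves a fixed nonsingular covariance. Thus $G_j$ is an orthant function of order $n-1$. Recursions of this kind are well known; see Koyama and Takemura (2015).

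## 3. Detecting a Nonconstant Network

We first consider a network $g\in\mathcal N_{k,r}$ with input $X\sim N(0,I_r)$. We show that if $g$ is not nearly constant, then some ramp of its value is correlated with $|X|^2$. Section 4 applies this to restrictions of the unknown network.

### 3.1 A Formula for the Second Moment

Let $F_1,F_2,\dots$ be the cells on which $g$ is not constant, and write $g(x)=a_i\cdot x+c_i$ on $F_i$. Let $X_i'$ be the projection of $X$ onto $a_i^\perp$, and set

$$
\alpha_i=\frac1{|a_i|},\qquad \ell_i(y)=\alpha_i(y-c_i),\qquad G_i(y)=P\Big(X_i'+\ell_i(y)\frac{a_i}{|a_i|}\in F_i\Big).
$$

Note that $\alpha_i\ge1$. We define

$$
p_i=\alpha_i\varphi(\ell_i)G_i,\qquad p=\sum_ip_i,\qquad m=\sum_i\ell_i\,\varphi(\ell_i)\,G_i. \tag{5}
$$

The function $p_i$ is the density of $g(X)$ restricted to the event $X\in F_i$. Moreover, $m(y)=\sum_i(y-c_i)p_i(y)$.

**Lemma 1.** *For every $t$,*

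$$
E\big[(|X|^2-r)\,T_t(g(X))\big]=\int_t^{t+\Delta}m(y)\,dy.
$$

*Proof.* Take the trace in (3) with $H=T_t\circ g$. Cells on which $g$ is constant contribute nothing. Almost everywhere on $F_i$, we have $x\cdot\nabla H(x)=(g(x)-c_i)\mathbf 1\{t<g(x)<t+\Delta\}$. ∎

**Example 2.** Without biases, all intercepts $c_i$ vanish, so $m(y)=y\,p(y)$ and nothing cancels. In contrast, consider the tent $g(x)=\max\{0,\sigma-|x-b|\}$ on $\mathbb R$. For $y\in(0,\sigma)$ and $s=\sigma-y$,

$$
m(y)=(b-s)\varphi(b-s)-(b+s)\varphi(b+s).
$$

For $b=1$, this is $O(\sigma^3)$ as $\sigma\to0$, while $p(y)$ stays bounded away from zero. Section 6 uses several tents to obtain cancellation of any prescribed order.

### 3.2 Ruling Out Exact Cancellation

Iterating (4) produces a finite system of differential equations. Let $\mathcal S$ be the set of sequences $\omega=(i,j_1,\dots,j_s)$, where $i\in[2^k]$, $0\le s\le k$, and $j_1,\dots,j_s\in[k]$ are distinct. The set $\mathrm{ch}(\omega)$ consists of the sequences in $\mathcal S$ that extend $\omega$ by one entry.

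An *orthant system* consists of affine functions $\ell_\omega$ with slopes $\alpha_\omega$ and functions $G_\omega:\mathbb R\to[0,1]$ such that

$$
G_\omega'=\sum_{\omega'\in\mathrm{ch}(\omega)}\alpha_{\omega'}\,\varphi(\ell_{\omega'})\,G_{\omega'},\qquad(\omega\in\mathcal S).
$$

Its functions $p_i$, $p$ and $m$ are defined by (5), using the sequences of length one.

To treat all such systems at once, we introduce indeterminates $\mathsf a_\omega,\mathsf l_\omega,\mathsf e_\omega,\mathsf g_\omega$. On the polynomial ring that they generate, define a derivation $D$ by

$$
D\mathsf a_\omega=0,\quad D\mathsf l_\omega=\mathsf a_\omega,\quad D\mathsf e_\omega=-\mathsf a_\omega\mathsf l_\omega\mathsf e_\omega,\quad D\mathsf g_\omega=\sum_{\omega'\in\mathrm{ch}(\omega)}\mathsf a_{\omega'}\mathsf e_{\omega'}\mathsf g_{\omega'}. \tag{6}
$$

Put $\mathsf p=\sum_i\mathsf a_i\mathsf e_i\mathsf g_i$ and $\mathsf m=\sum_i\mathsf l_i\mathsf e_i\mathsf g_i$. For an orthant system, the point

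$$
\theta(y)=\big(\alpha_\omega,\ \ell_\omega(y),\ \varphi(\ell_\omega(y)),\ G_\omega(y)\big)_{\omega\in\mathcal S}
$$

satisfies $p(y)=\mathsf p(\theta(y))$ and $m^{(j)}(y)=(D^j\mathsf m)(\theta(y))$.

The solutions of (6) involve iterated integrals. Let $\mathcal Q$ be a finite set of complex polynomials of degree exactly $2$ with zero constant term. For words $u$ over the alphabet $\mathcal Q$, define entire functions by

$$
I_\emptyset=1,\qquad I_{qu}(t)=\int_0^te^{-q(s)}I_u(s)\,ds.
$$

**Lemma 3.** *The functions $I_u$ are linearly independent over the field $\mathbb K=\mathbb C(t,\,e^{-q}:q\in\mathcal Q)$.*

This is an instance of the independence criterion of Deneufchâtel et al. (2011). We include a proof in the appendix. The lemma yields one identity that is valid for every orthant system.

**Theorem 4.** *There are integers $h\ge1$ and $N\ge0$ and polynomials $A_0,\dots,A_N$, depending only on $k$, such that*

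$$
\mathsf p^{\,h}=\sum_{j=0}^NA_j\,D^j\mathsf m. \tag{7}
$$

*Proof.* By Hilbert's Nullstellensatz, it suffices to show that $\mathsf p$ vanishes at every complex point $\theta$ at which all $D^j\mathsf m$ vanish. Write $\theta=(a_\omega,l_\omega,e_\omega,g_\omega)_\omega$ and solve the differential equations (6) with initial value $\theta$. With $q_\omega(t)=a_\omega l_\omega t+a_\omega^2t^2/2$, the solution is

$$
l_\omega(t)=l_\omega+a_\omega t,\qquad e_\omega(t)=e_\omega e^{-q_\omega(t)},
$$

$$
g_\omega(t)=g_\omega+\sum_{\omega'\in\mathrm{ch}(\omega)}a_{\omega'}e_{\omega'}\int_0^te^{-q_{\omega'}(s)}g_{\omega'}(s)\,ds.
$$

Let $\mathcal Q=\{q_\omega:a_\omega\ne0\}$. Terms with $a_{\omega'}=0$ drop out of the last sum. By induction from the longest sequences, each $g_\omega(t)$ is therefore a complex linear combination of the $I_u$.

Along this solution, $\mathsf m$ is an entire function whose derivatives at $0$ all vanish. Hence it is identically zero.

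If $a_i\ne0$, then $l_i(t)=a_i(t+\kappa)$ with $\kappa=l_i/a_i=q_i'(0)/q_i''(0)$. Thus $\kappa$ is determined by $q=q_i$, and we denote it by $\kappa_q$. Grouping the indices $i$ by $q_i$, we obtain along the solution

$$
\mathsf p=\sum_{q\in\mathcal Q}e^{-q}J_q,\qquad 0=\mathsf m=J_0+\sum_{q\in\mathcal Q}(t+\kappa_q)e^{-q}J_q,
$$

where $J_q=\sum_{i:\,q_i=q}a_ie_ig_i(t)$ and $J_0=\sum_{i:\,a_i=0}l_ie_ig_i(t)$.

Write $J_q=\sum_uc_{q,u}I_u$ with complex constants $c_{q,u}$, and likewise for $J_0$. Lemma 3 gives

$$
c_{0,u}+\sum_{q\in\mathcal Q}c_{q,u}(t+\kappa_q)e^{-q}=0\qquad\text{for every word }u.
$$

Exponentials of distinct polynomials with zero constant term are linearly independent over $\mathbb C(t)$. So all $c_{q,u}$ vanish, every $J_q$ is zero, and $\mathsf p(\theta)=0$. ∎

Ideals generated by iterated derivatives are a classical tool for bounding orders of vanishing; see Novikov and Yakovenko (1999). The identity (7) can be computed from $k$, because the ideals $(\mathsf m,\dots,D^j\mathsf m)$ stop growing as soon as two consecutive ones agree.

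### 3.3 Size of the Signal

Identity (7) shows that where $p$ is large, one of finitely many derivatives of $m$ is large, provided that the $A_j$ are not too large. The slopes $\alpha_\omega$ can be arbitrarily large, for instance when two faces of a cell are nearly parallel. However, a steep function $\ell_\omega$ makes $\varphi(\ell_\omega)$ negligible outside a short interval, and such intervals can be avoided. This gives the next lemma, which is proven in the appendix.

**Lemma 5.** *There is a constant $C$ such that the following holds for all small $\eta$. Suppose that an orthant system has $\alpha_i\ge1$ for all $i\in[2^k]$, and that some $i$ satisfies $\alpha_i\le1/\eta$ and $\int p_i\ge\eta$. Then $|m|\ge\eta^C$ on some interval of length $\eta^C$.*

From now on, $\epsilon$ is small and $\Delta=\epsilon^{3C+5}$.

**Theorem 6.** *Let $g\in\mathcal N_{k,r}$ satisfy $\operatorname{Var}g(X)\ge\epsilon^2/4$. Then there is $t\in\Delta\mathbb Z$ with*

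$$
\Big|E\big[(|X|^2-r)\,T_t(g(X))\big]\Big|\ge\Delta^2.
$$

*Proof.* Put $\eta=\epsilon^3$. By the Poincaré inequality, some cell satisfies

$$
|a_i|^2P(X\in F_i)\ge2^{-k-2}\epsilon^2\ge2\eta.
$$

Both factors on the left are at most $1$. So this cell has $\alpha_i\le1/\eta$ and $\int p_i\ge2\eta$.

By (2), each $G_i$ has the form of an orthant function of order $k$, with $\xi_j=n_j\cdot X_i'$, except that the covariance may be singular. Add independent $N(0,\sigma^2)$ noise to each $\xi_j$. The resulting orthant function converges to $G_i(y)$ as $\sigma\to0$, for all but finitely many $y$. Indeed, if $\xi_j$ is identically zero, then its constraint is either $0\le1$ or has a nonconstant right-hand side.

Iterating (4) extends the perturbed functions to an orthant system with the original $\ell_i$. For sequences that begin with an unused index $i$, we take $\ell_\omega(y)=y$ and $G_\omega=0$. By dominated convergence, the functions $p_i^\sigma$ and $m^\sigma$ of this system converge to $p_i$ and $m$ in $L^1$.

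Choose $\sigma$ so that $\int|m^\sigma-m|\le\Delta^2$ and so that $\int p_i^\sigma\ge\eta$ for the cell found above. By Lemma 5, $|m^\sigma|\ge2\Delta$ on an interval of length $2\Delta$. Since $m^\sigma$ is continuous, it has constant sign there. The interval contains $[t,t+\Delta]$ for some $t\in\Delta\mathbb Z$, and hence $|\int_t^{t+\Delta}m|\ge\Delta^2$. Lemma 1 completes the proof. ∎

## 4. Arbitrary Input Dimension

We return to the unknown network $f\in\mathcal N_{k,d}$. In this section we assume $|f(0)|\le2\sqrt k$, which the algorithm ensures by centering the labels.

Suppose that orthonormal vectors $v_1,\dots,v_s$, with $s\le k$, have been found. Let $V$ be their span, and write

$$
X_V=(v_i\cdot X)_{i\in[s]},\qquad \Pi=\Pi_{V^\perp},\qquad X^\perp=\Pi X.
$$

We do not assume that $V\subseteq W$.

### 4.1 Inferring a Direction

Let $R=3\sqrt{\log(1/\epsilon)}$. Let $\mathcal C_s$ be the set of cubes in a grid of side $\Delta^3$ that meet $[-R,R]^s$. For $s=0$, it consists of the single point of $\mathbb R^0$. Since $\varphi(R+1)\ge\epsilon^5\ge\Delta$ for small $\epsilon$, we have

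$$
P(X_V\notin[-R,R]^s)\le2k\epsilon^{9/2},\qquad P(X_V\in Q)\ge\Delta^{4k}\quad(Q\in\mathcal C_s). \tag{8}
$$

Let $\mathcal T=\{t\in\Delta\mathbb Z:|t|\le\Delta^{-2}\}$. For $Q\in\mathcal C_s$ and $t\in\mathcal T$, define

$$
M_{Q,t}=E\Big[\mathbf 1\{X_V\in Q\}\,T_t(Y)\,\big(X^\perp(X^\perp)^\top-\Pi\big)\Big].
$$

There are $\epsilon^{-O(1)}$ such matrices. Put $\lambda=\Delta^{4k+3}$.

**Lemma 7.**

a) *For every unit vector $u$, we have $M_{Q,t}u=\Pi w$ for some $w\in W$ with $|w|\le1$.*

b) *If $E\operatorname{Var}(Y\mid X_V)>\epsilon^2/2$, then $\|M_{Q,t}\|\ge\lambda$ for some $Q\in\mathcal C_s$ and $t\in\mathcal T$.*

*Proof.* a) The function $H=T_t\circ f$ is $1$-Lipschitz, and its gradient lies in $W$ almost everywhere. Applying (3) to $X^\perp$ with $X_V$ fixed gives the claim with

$$
w=E\big[\mathbf 1\{X_V\in Q\}\,(u\cdot X^\perp)\,\nabla H(X)\big].
$$

b) By the Poincaré inequality, the conditional variance is at most $1$. So by (8), there is $z_0\in[-R,R]^s$ with $\operatorname{Var}(Y\mid X_V=z_0)\ge\epsilon^2/4$.

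Let $Z$ be the vector of coordinates of $X$ in an orthonormal basis of $\Pi W$, and let $r\le k$ be its dimension. Then $Z$ is independent of $X_V$. Given $X_V=z$, we have $Y=g_z(Z)$ for a network $g_z\in\mathcal N_{k,r}$. By Theorem 6, there is $t\in\Delta\mathbb Z$ such that

$$
S(z)=E\big[(|Z|^2-r)\,T_t(g_z(Z))\big]
$$

satisfies $|S(z_0)|\ge\Delta^2$.

We check that $t\in\mathcal T$. We have $|g_{z_0}(Z)|\le\sqrt k(R+2)+|Z|$. If $|t|>\Delta^{-2}$, then $T_t(g_{z_0}(Z))$ is constant on the event $|Z|\le\Delta^{-2}/2$, whose complement has probability $O(\Delta^4)$. Subtracting this constant and applying the Cauchy–Schwarz inequality gives $|S(z_0)|=O(\Delta^3)$, a contradiction.

The function $S$ is $\sqrt{2k}$-Lipschitz. On the cube $Q$ containing $z_0$, it therefore has constant sign and absolute value at least $\Delta^2/2$. The trace of the compression of $M_{Q,t}$ to $\Pi W$ equals $E[\mathbf 1\{X_V\in Q\}S(X_V)]$. By (8), we conclude that $\|M_{Q,t}\|\ge\Delta^{4k+2}/(2k)\ge\lambda$. ∎

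### 4.2 Enlarging the Subspace

Put $\rho=(\lambda/6)^{k+1}$. Suppose that for each pair $(Q,t)$, we have a symmetric matrix $\hat M_{Q,t}$ with range in $V^\perp$ and a unit vector $u_{Q,t}$ such that

$$
\|\hat M_{Q,t}-M_{Q,t}\|\le\rho,\qquad |\hat M_{Q,t}u_{Q,t}|\ge\tfrac12\|\hat M_{Q,t}\|. \tag{9}
$$

If some vector $\hat M_{Q,t}u_{Q,t}$ has length at least $\lambda/4$, we normalize it and add it to the basis of $V$. Otherwise we stop.

**Lemma 8.** *Start from $V=\{0\}$ and suppose that (9) holds in every round. Then the procedure stops with $\dim V\le k$ and $E\operatorname{Var}(Y\mid X_V)\le\epsilon^2/2$.*

*Proof.* Let $e(V)=\|\Pi_{W^\perp}\Pi_V\|$. By Lemma 7a, for every unit vector $u$,

$$
|\Pi_{W^\perp}M_{Q,t}u|=|\Pi_{W^\perp}(w-\Pi_Vw)|\le e(V).
$$

A newly added vector $v$ thus satisfies $|\Pi_{W^\perp}v|\le4(e(V)+\rho)/\lambda$. For the enlarged subspace $V'$, this gives

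$$
e(V')+\rho\le\frac5\lambda\big(e(V)+\rho\big).
$$

After $s\le k+1$ additions, we therefore have $e(V)\le(5/\lambda)^s\rho<1$. This implies $V\cap W^\perp=\{0\}$, so $s\le\dim W\le k$. In particular, a $(k+1)$th addition cannot occur.

When the procedure stops, (9) gives $\|M_{Q,t}\|<\lambda/2+\rho<\lambda$ for all $Q$ and $t$. Lemma 7b then bounds the conditional variance. ∎

## 5. The Algorithm

Algorithm 1 combines the subspace search with a regression in at most $k$ dimensions. Each step that uses data draws fresh samples. If the requested accuracy is not small, we first replace it by a small constant.

> **Algorithm 1**
>
> **Input:** size $k$, accuracy $\epsilon$, confidence parameter $\delta$, and samples of $(X,Y)$.
>
> 1. Compute the median of $O(\log(2/\delta))$ labels and subtract it from all later labels.
> 2. Set $V\leftarrow\{0\}$.
> 3. For $s=0,\dots,k$:
>    - Let $\hat M_{Q,t}$ be the sample version of $M_{Q,t}$, for $Q\in\mathcal C_s$ and $t\in\mathcal T$.
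>    - Compute each $u_{Q,t}$ by power iteration.
>    - If some $|\hat M_{Q,t}u_{Q,t}|\ge\lambda/4$, add the normalized vector to $V$. Otherwise leave the loop.
> 4. On each set $\{x:x_V\in Q\}$ with $Q\in\mathcal C_{\dim V}$, let $\hat f$ be the average of the labels observed there. Elsewhere, set $\hat f=0$.
> 5. Return $\hat f$ plus the median from Step 1.

**Theorem 9.** *For every $k$, there is a constant $C_k$ with the following property. Let $d\ge1$, $\epsilon,\delta\in(0,1/2]$ and $f\in\mathcal N_{k,d}$. With probability at least $1-\delta$, Algorithm 1 returns a function $\hat f$ with*

$$
E\big(\hat f(X)-f(X)\big)^2\le\epsilon^2.
$$

*It uses at most $(d+\log\frac1\delta)\,\epsilon^{-C_k}$ samples and at most $d\,(d+\log\frac1\delta)\log(\frac d\delta)\,\epsilon^{-C_k}$ operations on real numbers.*

*Proof.* We have $|Y-f(0)|\le|\Pi_WX|$, which exceeds $2\sqrt k$ with probability at most $1/4$. So, with probability at least $1-\delta/3$, the centered network satisfies $|f(0)|\le2\sqrt k$.

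In Step 3, condition on the earlier rounds and fix $(Q,t)$. For a unit vector $u$, the quantity $u^\top\hat M_{Q,t}u$ is an average of independent variables whose sub-exponential norms are bounded by an absolute constant. Bernstein's inequality and a $1/4$-net of the sphere give the first part of (9), with probability $1-\delta'$, from

$$
n=O\big(\rho^{-2}(d+\log(1/\delta'))\big)
$$

samples; see Vershynin (2018, Sections 2.8 and 4.4).

For the second part of (9), write $\hat M=\hat M_{Q,t}$ and assume $\hat M\neq0$. With probability at least $1-\delta'$, a uniformly random unit vector $u_0$ has a component of size at least $\delta'/(2\sqrt d)$ along an eigenvector whose eigenvalue has modulus $\|\hat M\|$. The ratios $|\hat M^{j+1}u_0|/|\hat M^ju_0|$ are nondecreasing, so they reach $\|\hat M\|/2$ within $O(\log(d/\delta'))$ steps. Each multiplication by $\hat M$ takes $O(nd)$ operations, without forming the matrix.

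Taking $\delta'=\delta\epsilon^{O(1)}$, condition (9) holds for all pairs in all rounds with probability at least $1-\delta/3$. Lemma 8 then applies.

For Step 4, let $\bar f(z)=E[Y\mid X_V=z]$, which is $1$-Lipschitz. Since $\hat f$ is a function of $X_V$,

$$
E(\hat f-f)^2=E\operatorname{Var}(Y\mid X_V)+E(\hat f-\bar f)^2.
$$

The first term is at most $\epsilon^2/2$. Since $EY^4=O(1)$, the Cauchy–Schwarz inequality and (8) show that the region outside the cubes contributes $O(\epsilon^{9/4})\le\epsilon^2/4$ to the second term.

Given $X_V\in Q$, the label is within $\sqrt k\Delta^3$ of a $1$-Lipschitz function of $X^\perp$. It is therefore sub-Gaussian about its mean, with an absolute constant. By (8), a sample of size $\epsilon^{-O(1)}\log(2/\delta)$ estimates all cube means to within $\epsilon/4$, with probability at least $1-\delta/3$. In that case $|\hat f-\bar f|\le\epsilon/2$ on all cubes, which contributes at most $\epsilon^2/4$.

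Finally, $\rho$ is a fixed power of $\epsilon$ up to a constant factor. Since $\epsilon\le1/2$, all constants can be absorbed into $C_k$. ∎

## 6. A Lower Bound

A *statistical query* with tolerance $\tau$ is a Borel function $\psi:\mathbb R^d\times\mathbb R\to[-1,1]$. An oracle answers it with any number within $\tau$ of $E\psi(X,Y)$. Queries may depend on the exact label in an arbitrary way. After centering, Algorithm 1 uses the data only through averages, so it is an algorithm of this type once the summands are truncated.

Our hard networks are sums of the tents from Example 2, placed along a hidden direction. Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart (2017). Here every level set must nearly match the Gaussian moments, and the following choice of centers achieves this.

**Lemma 10.** *There is an absolute constant $C_0$ such that, for every $N\ge1$, there is a nonempty set of at most $C_0N$ distinct real numbers $b_i$ with*

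$$
\sum_ih_j(b_i)\varphi(b_i)=0,\qquad(j=1,\dots,N).
$$

**Theorem 11.** *There are absolute constants $c>0$ and $k_0$ such that the following holds for $k\ge k_0$, $d\ge17$ and small $\epsilon$. Suppose that an algorithm makes at most $B$ statistical queries with tolerance $\tau$. Suppose that it learns every network in $\mathcal N_{k,d}$ with one hidden layer to squared error $\epsilon^2$, with probability at least $2/3$. Then*

$$
\frac B{\tau^2}\ge c_k\min\{d,1/\epsilon\}^{ck},
$$

*where $c_k>0$ depends only on $k$.*

Both proofs are in the appendix. In particular, no statistical query algorithm has $B/\tau^2\le F(k)\,(d/\epsilon)^{o(k)}$, whatever the function $F$.

## 7. Discussion

We showed that Lipschitz ReLU networks of fixed size, with any depth and any biases, can be learned from Gaussian inputs in time nearly quadratic in the dimension and polynomial in the inverse accuracy. Biases allow the linear pieces to cancel in the second moments. The order of this cancellation is bounded in terms of the size of the network, and it can be at least proportional to that size.

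Several questions remain. Our exponent $C_k$ comes from the Nullstellensatz, and we give no explicit bound on it. We do not know whether the linear lower bound of Theorem 11 can be matched with a fixed power of $d$. That lower bound concerns statistical query algorithms only. Finally, the algorithm uses thin slices of exact labels, and it would be interesting to extend the guarantee to label noise of constant size.

## Appendix A

We prove Lemmas 3, 5 and 10 and Theorem 11 in this order.

**Proof of Lemma 3.** The field $\mathbb K$ is closed under differentiation. Suppose that there is a nontrivial relation $\sum_uc_uI_u=0$ with $c_u\in\mathbb K$. Choose one whose longest words have minimal length $n$ and, subject to this, one with as few words of length $n$ as possible. Then $n\ge1$. We may assume that $c_{q_0u_0}=1$ for some word $q_0u_0$ of length $n$.

Differentiating the relation gives

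$$
\sum_u\Big(c_u'+\sum_{q\in\mathcal Q}e^{-q}c_{qu}\Big)I_u=0.
$$

This relation has no longer words and fewer words of length $n$, so all its coefficients vanish. For words of length $n$, this says that $c_u$ is a complex constant. For the word $u_0$, it says that

$$
-c_{u_0}'=\sum_{q\in\mathcal Q}c_{qu_0}e^{-q}, \tag{10}
$$

where the coefficients on the right are constants and $c_{q_0u_0}=1$.

Let $\Gamma$ be the additive group generated by $\mathcal Q$. It is free abelian of finite rank. The functions $e^{-q}$ with $q\in\Gamma$ are linearly independent over $\mathbb C(t)$, so $\mathbb K$ is the fraction field of the group algebra of $\Gamma$ over $\mathbb C(t)$. Every homomorphism $\chi:\Gamma\to\mathbb C^\times$ therefore defines an automorphism $e^{-q}\mapsto\chi(q)e^{-q}$ of $\mathbb K$. This automorphism commutes with differentiation.

Since distinct Laurent monomials are linearly independent, the vectors $(\chi(q))_{q\in\mathcal Q}$ span $\mathbb C^{\mathcal Q}$. Applying the automorphisms to (10) and taking a linear combination, we find that $e^{-q_0}$ is the derivative of an element of $\mathbb K$.

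All elements of $\mathbb K$ are elementary functions. After an affine change of variable, this contradicts Liouville's theorem that $e^{t^2}$ has no elementary antiderivative (Rosenlicht, 1972). ∎

**Proof of Lemma 5.** Let $h$, $N$ and $A_j$ be as in Theorem 4, and put $\tau=\eta^3$.

*Choice of a point.* Let $i$ be the index in the hypothesis, so that $p_i\le1/\eta$. The points within $2\tau$ of a root of some nonconstant $\ell_\omega$ contribute at most $4|\mathcal S|\eta^2$ to $\int p_i$. The points with $\varphi(\ell_i)G_i<\eta^2$ contribute at most

$$
\int\min\{\varphi(s),\eta^2\}\,ds\le\eta^{3/2}\int\varphi(s)^{1/4}\,ds.
$$

For small $\eta$, these two contributions sum to less than $\eta$. Hence there is a point $y_0$ of neither kind. All terms of $p$ are nonnegative and $\alpha_i\ge1$, so $p(y_0)\ge\eta^2$. Moreover, on $J=[y_0-\tau,y_0+\tau]$,

$$
|\alpha_\omega|\le|\ell_\omega(y)|/\tau\qquad\text{for all }\omega\in\mathcal S. \tag{11}
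$$

*Upper bounds on derivatives.* By induction from (6), every monomial of $D^j\mathsf m$ has two properties. It has total degree $j$ in the variables $\mathsf a_\omega$. If it contains $\mathsf a_\omega$ or $\mathsf l_\omega$, then it also contains $\mathsf e_\omega$. The monomials of $\mathsf p$ have the same properties with $j=1$.

The function $|s|^b\varphi(s)$ is bounded for each $b$, and $0\le G_\omega\le1$. Together with (11), this gives

$$
|m^{(j)}(y)|=O(\tau^{-j})\qquad(y\in J,\ 0\le j\le N+1). \tag{12}
$$

*Removing large coordinates.* Call $\omega$ *remote* if $|\ell_\omega(y_0)|>1/\eta$. Obtain $\theta^*$ from $\theta(y_0)$ by setting the coordinates $\mathsf a_\omega$, $\mathsf l_\omega$ and $\mathsf e_\omega$ to zero for every remote $\omega$. By (11), all coordinates of $\theta^*$ are at most $\eta^{-4}$ in absolute value.

Consider a monomial of $\mathsf p$, or of $D^j\mathsf m$ with $j\le N$, whose value is changed. It contains $\mathsf e_\omega$ for some remote $\omega$. So its new value is zero, and its old value is

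$$
O\Big(\tau^{-N-1}\sup_{|s|>1/\eta}|s|^{O(1)}\varphi(s)\Big).
$$

For small $\eta$, each of these polynomials therefore changes by at most $e^{-1/\eta}$. In particular, $\mathsf p(\theta^*)\ge\eta^2/2$.

Now evaluate (7) at $\theta^*$. Since $|A_j(\theta^*)|\le\eta^{-O(1)}$, there is a constant $C_1>0$ such that $|(D^j\mathsf m)(\theta^*)|\ge2\eta^{C_1}$ for some $j\le N$. Returning to $\theta(y_0)$, we obtain

$$
\max_{j\le N}|m^{(j)}(y_0)|\ge\eta^{C_1}.
$$

*From derivatives to values.* Put $s=\eta^{C_1+1}\tau^{N+1}$, so that $s\le\tau/2$. All norms on polynomials of degree at most $N$ are equivalent. Hence the Taylor polynomial of $m$ of degree $N$ at $y_0$ has absolute value $\Omega(\eta^{C_1}s^N)$ at some point $y_1\in[y_0-s,y_0+s]$. By (12), the remainder there is

$$
O(\tau^{-N-1}s^{N+1})=O(\eta\cdot\eta^{C_1}s^N).
$$

Thus $|m(y_1)|\ge2\eta^{C_2}$ for a constant $C_2>0$. Since $|m'|=O(\eta^{-3})$ on $J$, we have $|m|\ge\eta^{C_2}$ within distance $\eta^{C_2+4}$ of $y_1$. The lemma follows with $C=C_2+4$. ∎

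**Proof of Lemma 10.** We start from a truncated lattice and correct it by a fixed point argument, as Bondarenko, Radchenko and Viazovska (2013) correct well-spread points to spherical designs. In this proof, all constants are absolute, $Z\sim N(0,1)$, and $\|P\|_2^2=EP(Z)^2$. We use the standard facts

$$
(h_j\varphi)'=-\sqrt{j+1}\,h_{j+1}\varphi,\qquad |h_j(z)\varphi(z)|\le e^{-z^2/4},\qquad h_j(z)=\frac{E(z+\mathrm iZ)^j}{\sqrt{j!}}. \tag{13}
$$

The middle one follows from Cramér's inequality.

Let $n=AN$, where $A$ is a large integer constant. Put $z_i=i/\sqrt n$ for $|i|\le n$, and define $\mathcal L(P)=n^{-1/2}\sum_iP(z_i)\varphi(z_i)$.

The Fourier transform of $h_j\varphi$ at $\xi$ has modulus $|\xi|^je^{-\xi^2/2}/\sqrt{j!}\le2^{j/2}e^{-\xi^2/4}$. Apply Poisson summation, and bound the terms with $|i|>n$ by (13). This gives $|\mathcal L(h_j)-Eh_j(Z)|=O(2^{j/2}e^{-n/4})$. Consequently,

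$$
|\mathcal L(P)-EP(Z)|=O(2^Ne^{-n/4})\,\|P\|_2\qquad\text{if }\deg P\le2N+2. \tag{14}
$$

For $u\in\mathbb R^N$ with $|u|\le1$, let $U=\sum_{j=1}^Nu_jh_{j+1}$. The last identity in (13) gives, for $1\le j\le N+1$,

$$
|h_j(z_i)|\le\frac{(\sqrt n+\sqrt j)^j}{\sqrt{j!}}\le\Big(\frac{4en}j\Big)^{j/2}\le(4eA)^N.
$$

Hence $|U(z_i)|\le\sqrt N(4eA)^N|u|$. For $j\in[N]$, define

$$
\Psi_j(u)=n^{-1/2}\sum_i(h_j\varphi)\big(z_i+U(z_i)\big).
$$

By (13), we have $|(h_j\varphi)''|\le N+2$. Taylor's theorem thus gives

$$
\Psi_j(u)=\mathcal L(h_j)-\sqrt{j+1}\,\mathcal L(h_{j+1}U)+O\Big(N\sqrt n\,\max_iU(z_i)^2\Big).
$$

We have $E[h_{j+1}(Z)U(Z)]=u_j$. Gaussian hypercontractivity gives $\|h_{j+1}U\|_2\le3^{N+1}$. By (14), there is therefore a constant $C'$, independent of $A$, such that

$$
\big|\Psi_j(u)+\sqrt{j+1}\,u_j\big|\le(C'A)^{3N}\big(e^{-n/4}+|u|^2\big).
$$

If $A$ is large enough, the continuous map $u\mapsto\big(u_j+\Psi_j(u)/\sqrt{j+1}\big)_{j\in[N]}$ sends the closed ball of radius $e^{-n/8}$ into itself. At a fixed point, which exists by Brouwer's theorem, all $\Psi_j$ vanish. For large $A$, we also have $|U(z_i)|<1/(2\sqrt n)$ on this ball. So the $2n+1$ points $b_i=z_i+U(z_i)$ are distinct. ∎

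**Proof of Theorem 11.** Let $K=\lfloor k/(6C_0)\rfloor$, which is at least $1$ for $k\ge k_0$. Take the points $b_i$ from Lemma 10 with $N=2K$. For small $\sigma>0$ and a unit vector $w$, define

$$
g(z)=\sum_i\max\{0,\sigma-|z-b_i|\},\qquad f_w(x)=g(w\cdot x).
$$

The tents have disjoint supports, and each is a combination of three ReLUs. Thus $f_w\in\mathcal N_{k,d}$, with one hidden layer.

For $Z\sim N(0,1)$, we have $Eg(Z)^2=\Theta(\sigma^3)$ and $Eg(Z)=O(\sigma^2)$. We can therefore choose $\sigma=\Theta(\epsilon^{2/3})$ so that $\operatorname{Var}g(Z)\ge4\epsilon^2$.

*Conditional moments.* Let $\zeta_j(y)=E[h_j(Z)\mid g(Z)=y]$ and $\Lambda_j=(E\zeta_j(g(Z))^2)^{1/2}$. Then $\Lambda_j\le1$. For $y\in(0,\sigma)$ and $s=\sigma-y$,

$$
\zeta_j(y)=\frac{\sum_i\big[(h_j\varphi)(b_i+s)+(h_j\varphi)(b_i-s)\big]}{\sum_i\big[\varphi(b_i+s)+\varphi(b_i-s)\big]}.
$$

The denominator is bounded away from zero. For $1\le j\le K$, Lemma 10 and (13) show that the numerator and its first $K$ derivatives vanish at $s=0$. Hence $\zeta_j(y)=O(\sigma^K)$.

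The same bound holds at $y=0$, because $E\zeta_j(g(Z))=0$ and $P(g(Z)=0)\ge1/2$. So $\Lambda_j=O(\sigma^K)$ for $1\le j\le K$.

*One query.* We adapt the Hermite expansion used by Damian et al. (2024). Let $P_w$ be the law of $(X,f_w(X))$. Let $P_0$ be the product of its two marginals, which does not depend on $w$. For $w$ uniform on the sphere and any query $\psi$, we claim that

$$
E_w\big(P_w\psi-P_0\psi\big)^2\le\beta,\qquad\beta=O\big(\sigma^{2K}+d^{-K/2}\big), \tag{15}
$$

where $P\psi$ denotes the expectation of $\psi$ under $P$.

Let $\Phi_j(y)$ be the degree-$j$ Hermite coefficient tensor of $\psi(\cdot,y)$, normalized so that its Frobenius norm is the $L^2$ norm of the degree-$j$ component. This norm is at most $1$.

For $0<\varrho<1$, let $P_{w,\varrho}$ be the law of $(\varrho X+\sqrt{1-\varrho^2}X',f_w(X))$, where $X'$ is an independent copy of $X$. Conditioning on $w\cdot X$ and applying Mehler's formula gives

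$$
P_{w,\varrho}\psi-P_0\psi=\sum_{j\ge1}\varrho^j\langle H_j,w^{\otimes j}\rangle,\qquad H_j=E[\zeta_j(Y)\Phi_j(Y)].
$$

The series converges absolutely, and $\|H_j\|_F\le\Lambda_j$. For an independent copy $w'$ of $w$,

$$
E_w\langle H_j,w^{\otimes j}\rangle^2=\langle H_j\otimes H_j,E_ww^{\otimes2j}\rangle\le\Lambda_j^2\mu_j^{1/2},
$$

where

$$
\mu_j=E(w\cdot w')^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}.
$$

Let $j>K$. The first $K$ factors have product $O(d^{-K})$. In the other factors we replace $d$ by $17$, and their product telescopes to $O(j^{-8})$. By Minkowski's inequality, the $L^2$ norm of the series over $w$ is at most

$$
\sum_{j\ge1}\Lambda_j\mu_j^{1/4}=O\big(\sigma^K+d^{-K/4}\big).
$$

Letting $\varrho\to1$ proves (15) for continuous $\psi$. The general case follows by approximating $\psi$ in $L^1(P_0+E_wP_w)$ by continuous functions bounded by $1$.

*The whole algorithm.* Let the oracle answer $P_0\psi$ whenever this is a valid answer. Fix the random choices of the algorithm, and consider the run in which every query is answered by $P_0\psi$. Its queries and its output $\hat f$ do not depend on $w$. By (15) and Markov's inequality, the actual run differs from this one with probability at most $B\beta/\tau^2$ over $w$.

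The Hermite expansion of $g$ gives

$$
E(f_w-f_{w'})^2\ge2(1-|w\cdot w'|)\operatorname{Var}g(Z).
$$

If $\hat f$ is within $\epsilon$ of both $f_w$ and $f_{w'}$ in $L^2$, it follows that $|w\cdot w'|\ge1/2$. The set of $w$ for which the fixed function $\hat f$ succeeds therefore has probability at most $4/d\le1/3$.

Averaging over the random choices of the algorithm, we obtain $2/3\le1/3+B\beta/\tau^2$. Since $\beta=O(\min\{d,1/\epsilon\}^{-K/2})$ and $K$ is proportional to $k$, the theorem follows. ∎

## References

P. Awasthi, A. Tang and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. *NeurIPS*, 2021.

A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178, 2013.

S. Chen, Z. Dou, S. Goel, A. Klivans and R. Meka. Learning narrow one-hidden-layer ReLU networks. *COLT*, 2023.

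S. Chen, A. Gollakota, A. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*, 2022.

S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.

S. Chen and S. Narayanan. A faster and simpler algorithm for learning shallow networks. *COLT*, 2024.

R. D. Cook and S. Weisberg. Comment on "Sliced inverse regression for dimension reduction". *Journal of the American Statistical Association*, 86, 1991.

A. Damian, J. D. Lee and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint, 2025.

A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. *Algebraic Informatics (CAI)*, 2011.

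I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

I. Diakonikolas, G. Iakovidis, D. M. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv preprint, 2025.

I. Diakonikolas and D. M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. *COLT*, 2024.

I. Diakonikolas, D. M. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.

I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

T. Koyama and A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. *Japan Journal of Industrial and Applied Mathematics*, 32, 2015.

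K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Annales de l'Institut Fourier*, 49, 1999.

M. Rosenlicht. Integration in finite terms. *American Mathematical Monthly*, 79, 1972.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
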